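\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}
\newcommand{\eps}{\varepsilon}

\title{Player-optimal Stable Regret Depends Only on\\ the Gap Below the Stable Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit learning for matching markets, $N$ players learn their preferences over $K\ge N$ arms for $T$ rounds and are compared with the player-optimal stable matching. \citet{kong23} bounded the regret by $O(K\log T/\Delta_0^2)$, where $\Delta_0$ is the smallest gap among any player's best $N+1$ arms. This bound and its later refinements can be made arbitrarily large by a near-tie between a stable arm and a better arm. The known lower bound involves only the gap $\Delta\ge\Delta_0$ between a stable arm and the next worse arm. We remove this mismatch. Our decentralized algorithm knows neither gap and, in every market, has regret
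$O(N\log T/\Delta^2+K\log T/\Delta+K\log K/\Delta^2+NK)$.
The coefficient of $\log T$ is optimal up to a universal constant, and we prove that no algorithm satisfies the bound with the third term deleted. The algorithm still resolves the near-ties that matter, but it pays for the experiments with the surplus from unstable trades among the players.
\end{abstract}

\section{Introduction}

Stable matching is the standard solution concept for markets in which two sides choose each other, such as firms and workers or students and schools \citep{gale62}. On online platforms one side often has to discover its preferences by trying partners. \citet{liu20} modelled this as a bandit problem. Players repeatedly propose to arms, each arm accepts its favourite proposer, and accepted players observe noisy rewards. The most demanding stable benchmark is the player-optimal stable matching $m^*$, which every player weakly prefers to every other stable matching.

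\citet{kong23} and \citet{zhang22} obtained logarithmic regret against $m^*$ in general decentralized markets, with polynomial dependence on all parameters. \citet{kong24} then improved the dependence on the number of arms. These algorithms separate the arms at the top of each player's list, so their bounds involve gaps \emph{above} the stable arm. The lower bound of \citet{sank21} involves only the gap $\Delta$ just \emph{below} the stable arm. Kong and Li point out this difference in definitions. The ratio between the two gaps is unbounded, even with three players.

If $\Delta$ is known, one can estimate all means to accuracy about $\Delta$ and run the Gale--Shapley algorithm \citep{liu20}. The outcome need not be stable, but it is at least as good as $m^*$ for every player. If $\Delta$ is unknown, the players cannot tell a harmless near-tie just above a stable arm from a tiny gap just below it. Resolving the tie displaces other players, and leaving it unresolved risks linear regret. We ask whether the optimal rate can nevertheless be attained in terms of $\Delta$ alone.

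\subsection{Our Contributions}

We answer this question with an algorithm called explore-then-audit (ETA). It works in the model of \citet{kong23} and makes no assumption on the structure of the preferences.

\begin{theorem}[informal]\label{thm:informal}
Let $\Delta$ be the smallest gap between a player's optimal stable arm and its next worse arm. Under ETA, which is not given $\Delta$, every player has player-optimal stable regret
\[
O\left(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}+\frac{K\log K}{\Delta^2}+NK\right).
\]
\end{theorem}

The full bound of \citet{kong23} is $O(K\log T/\Delta_0^2+NK)$ with $\Delta_0\le\Delta$. For $T\ge K$, Theorem~\ref{thm:informal} implies that bound and improves it in two ways: $\Delta_0$ becomes $\Delta$, and $K$ becomes $N$ in the coefficient of $\log T/\Delta^2$. Table~\ref{tab} gives further comparisons. To our knowledge, the earlier $O(\log T)$ bounds in terms of $\Delta$ all assume either that $\Delta$ is known or that the market has a special structure. ETA also converges: it plays $m^*$ in all but $O(\log T)$ rounds in expectation, with a constant that cannot be bounded in terms of $N$, $K$ and $\Delta$.

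Two lower bounds complement the result (Theorem~\ref{thm:lower}). The known lower-bound argument shows that our coefficient of $\log T$ is optimal. A new construction shows that the bound becomes unattainable if the third term is deleted, even for centralized algorithms. We do not determine the best form of that term. Because of it, the bound of \citet{kong24} can be smaller than ours when the gaps are comparable and $N^2\log T\ll K\log K$.

\begin{table}[ht]
\centering\small
\caption{Terms of the player-optimal stable regret that grow with $T$. The symbol $\Delta_*$ stands for a gap whose definition varies between papers but also involves arms above the stable arm. In the three-player market of Section~\ref{sec:prelim}, each $\Delta_*$ is at most $\eps$, while $\Delta=1/2$.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & Regret bound & Setting\\
\midrule
\citet{liu20} & $O(K\log T/\Delta^2)$ & centralized, $\Delta$ known\\
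\citet{sank21} & $O(NK\log T/\Delta^2)$ & serial dictatorship\\
\citet{basu21} & $O(NK\log T/\Delta^2)$ & uniqueness consistency\\
\citet{kong23} & $O(K\log T/\Delta_*^2)$ & general\\
\citet{kong24} & $O(N^2\log T/\Delta_*^2+K\log T/\Delta_*)$ & general\\
\citet{wang25} & $O(N\log T/\Delta_*^2+K\log T/\Delta_*)$ & serial dictatorship\\
\citet{ath26} & $O(K\log T/\Delta_*^2)$ & centralized\\
\midrule
This paper & $\Theta(N\log T/\Delta^2+K\log T/\Delta)$ & general\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Bandit learning in matching markets goes back to \citet{das05}, and the regret notions used here are due to \citet{liu20}. For general decentralized markets, \citet{liu21} bounded the regret against the player-pessimal stable matching. \citet{basu21} bounded the player-optimal regret by $O(K\log^{1+\eps}T)$ plus a term exponential in the inverse gap. Table~\ref{tab} lists the later progress. In addition, \citet{kun26} extend the rate of \citet{kong24} to prospect-theoretic preferences, and \citet{xu26} determine exact asymptotic regret trade-offs for centralized serial dictatorships.

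The closest works that weaken the gap use partial preferences. \citet{basu25} uses super-stability \citep{irving94} to reach some stable matching. \citet{ath26} identify $m^*$ from a partial order that determines it, and their gap is the smallest one in the best such order. Their gap is incomparable with $\Delta$. It ignores comparisons that do not affect $m^*$, but it includes near-ties above the stable arm that do. Their bound counts the rounds in which $m^*$ is not played, and we show below that this count cannot be bounded in terms of $\Delta$.

Several of our ingredients are known. Our candidate matching comes from a variant of Irving's super-stability algorithm. Our optimality certificate is the absence of a rotation \citep{irving86}, or of a stable improvement cycle \citep{erdil08}. A player who blocks a trade without gaining from doing so is an interrupter in the sense of \citet{kesten10}. Guessing at low confidence and verifying at high confidence follows \citet{karnin16}. Spending accumulated surplus on exploration appears in conservative bandits \citep{wu16}, and signalling through actions is standard in multi-player bandits \citep{boursier19}. Lemma~\ref{lem:cover} applies the duality between cycle packings and vertex sets of \citet{eger31} and \citet{gallai58}. What we add is an audit of player-optimality that is financed by trades, together with its analysis and the finite-horizon lower bound.

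\section{Preliminaries}\label{sec:prelim}

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, which we often identify with their indices. We assume $N\le K$ and $K,T\ge2$. Player $i$ has unknown, distinct mean rewards $\mu_{i,j}\in[0,1]$, and each arm has a fixed strict ranking of the players. In each round every player proposes to one arm or abstains, and each arm accepts its best proposer. A player $i$ accepted by $j$ privately observes an independent $1$-subgaussian reward with mean $\mu_{i,j}$. The other players receive $0$. As in \citet{kong23}, the players know $N,K,T$ and observe the realized matching $\bar A(t)$ after each round $t$.

A pair $(i,j)$ \emph{blocks} a matching if each strictly prefers the other to its current partner, where any partner is preferred to none. A matching with no blocking pair is \emph{stable}. Stable matchings match all players, and one of them, $m^*$, is weakly best for every player \citep{gale62}. Writing $\mu_{i,\emptyset}=0$, the player-optimal stable regret is
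\[
Reg_i(T)=\E\Big[\sum_{t=1}^T\big(\mu_{i,m_i^*}-\mu_{i,\bar A_i(t)}\big)\Big].
\]
The regret of a set of rounds means the corresponding part of the sum inside the expectation.

\paragraph{Why near-ties above the stable arm are an obstacle.}
Let $N=K=3$, let $0<\eps<1/2$, and let
\[
\mu_{1,\cdot}=(\tfrac12,1,0),\qquad \mu_{2,\cdot}=(1,\tfrac12,0),\qquad \mu_{3,\cdot}=(\tfrac12+\eps,0,\tfrac12).
\]
Arm $a_1$ ranks $p_1\succ p_3\succ p_2$, and arm $a_2$ ranks $p_2$ first. Then $m^*=(a_1,a_2,a_3)$ and $\Delta=1/2$. If $\mu_{3,1}$ is lowered to $1/2-\eps$, the optimal stable matching becomes $(a_2,a_1,a_3)$.

Suppose an algorithm plays the optimal stable matching in all but $T^{o(1)}$ expected rounds in both markets. By Lemma~\ref{lem:kl}, in the first market it matches $p_3$ to $a_1$ in $\Omega(\log T/\eps^2)$ expected rounds. In each such round $p_1$ or $p_2$ loses $1/2$. A regret bound free of $\eps$ is therefore possible for such an algorithm only if these losses are repaid. They can be repaid, because $p_1$ and $p_2$ both gain by swapping their stable arms. The following notions extend this observation to all markets.

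\paragraph{Plans and chains.}
Let $m$ match all players. The \emph{deficit} of a pair $(i,j)$ with $j\ne m_i$ is
\[
d(i,j)=\mu_{i,m_i}-\mu_{i,j}.
\]
A \emph{plan} consists of $m$ and a set $G$ of such pairs satisfying two conditions.
\begin{itemize}
\item[(P1)] If $(i,j)\in G$, then $j=m_q$ for a player $q$ whom $j$ prefers to $i$. We regard the pair as an arc $i\to q$, so that $G$ is a digraph on the players.
\item[(P2)] If $q$ has incoming arcs, call the tail that $m_q$ ranks highest the \emph{parent} of $q$. The arcs from parents to their children form no cycle.
\end{itemize}
Informally, $G$ lists the arms that players may prefer to their own. Condition (P1) expresses stability and (P2) expresses optimality. The \emph{chain} $P_q$ is the path of parent arcs that ends at $q$ and starts at a player with no incoming arc. Cycles and paths are always directed and simple, and \emph{components} are the strongly connected components of $G$. To \emph{rotate} a family of disjoint cycles is to give each player on them its successor's arm, and every other player its arm in $m$.

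\paragraph{Tests.}
Let $q$ and $v$ lie in the same component, possibly with $q=v$. Concatenate $P_q$, a shortest path from $q$ to $v$, and one \emph{extra arc} from $v$ to the first player of $P_q$. This closed walk visits each player at most twice. Add loops until all in-degrees and out-degrees equal two. A $2$-regular bipartite multigraph splits into two perfect matchings. Reading $i\to i'$ as ``$i$ receives $m_{i'}$'', we thus obtain two matchings of all players. We call this pair the \emph{test of $q$ paid by $v$}. It uses every arc of $P_q$. Apart from the one extra arc used by $v$, it uses only pairs of $m$ and $G$.

\paragraph{Ranks.}
Choose families $M_1,M_2,\dots$ of vertex-disjoint cycles of $G$ greedily, so that $M_k$ contains as many arcs as possible that are in no earlier family. Stop when every arc lying on a cycle has been covered, which takes at most $N^2$ families. The \emph{rank} of such an arc is the first $k$ for which $M_k$ contains it. For each integer $x\ge1$, Lemma~\ref{lem:cover} provides a set $F(x)$ of players such that
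\begin{equation}\label{eq:F}
\begin{gathered}
F(x)\text{ meets every cycle that contains an arc of rank greater than }Nx,\\
|F(x)\cap C|\le |C|/x\quad\text{for every component }C.
\end{gathered}
\end{equation}

\section{Algorithm}

ETA (Algorithm~\ref{alg}) has three phases. The first reveals the arms' rankings. The other two are repeated in attempts $\ell=1,2,\dots$. Phase 2 guesses a plan from a number of samples that does not depend on $T$. Phase 3 audits the plan until some player finds it wrong. Attempt $\ell$ uses the parameters
\[
\Lambda=\lceil6\log T\rceil,\qquad \delta=\delta_\ell=2^{-\ell},\qquad n=16\Lambda/\delta^2,\qquad h=\lceil32\delta^{-2}\log(16K^3)\rceil .
\]
All arbitrary choices follow a fixed rule common to the players, and play stops at round $T$.

\begin{algorithm}[ht]
\caption{explore-then-audit (ETA), for player $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Phase 1: learn the arms' rankings and obtain an index
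\FOR{$\ell=1,2,\dots$}
\STATE Phase 2: sample each arm $h$ times, broadcast the estimates, and compute a plan $(m,G)$
\STATE if the computation fails, go to the next attempt
\STATE Phase 3: sample each arm used by $m$ exactly $n$ times (warm-up)
\FOR{steps $s=1,2,\dots$, each of three rounds}
\STATE \emph{Home round:} abstain if (A1) or (A2) holds, and otherwise propose to $m_i$
\STATE if anyone abstained in the home round (an \emph{alarm}), go to the next attempt
\STATE \emph{Screening round:} let $j=1+((i+s)\bmod K)$; propose to $j$ if $m$ leaves $j$ unmatched and $\dl(i,j)\le4\delta$, and otherwise propose to $m_i$
\STATE \emph{Scheduled round:} carry out the next entry of the schedule (a)--(e)
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Phase 1.}
Each arm is given $N$ rounds. In each of them, the players whom the arm has not yet accepted propose to it, and the others abstain. The order of acceptance reveals its ranking to everyone. Players are indexed by the ranking of $a_1$, as in \citet{kong23}. They use these indices to sample arms in round-robin order without collisions.

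\paragraph{Phase 2.}
In $Kh$ rounds each player takes $h$ fresh samples of every arm. It clips each sample mean to $[0,1]$ and rounds it to the nearest multiple of $\delta/2$, obtaining $\tilde\mu_{i,j}$. All players then broadcast their estimates in $K(\ell+2)$ rounds. Player $i$ sends a $1$ by proposing to $a_i$ and a $0$ by abstaining.

Everyone now runs the same offline procedure. Initially every arm is \emph{open} to every player. The following two operations are repeated until no further arm closes to any player.
\begin{enumerate}
\item Each player $i$ lets $m_i$ be an open arm maximizing $\tilde\mu_{i,j}$. It \emph{claims} every arm $j$, open or not, with $\tilde\mu_{i,j}\ge\tilde\mu_{i,m_i}-6\delta$.
\item Each arm closes permanently to all players that it ranks below one of its claimants.
\end{enumerate}
Let $G$ consist of the final claims $(i,j)$ with $j\ne m_i$. The procedure fails if some player runs out of open arms or if $(m,G)$ is not a plan.

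\paragraph{Phase 3.}
An audit begins with a round-robin warm-up of $Nn$ rounds and continues in steps. Let $T_{i,j}$ and $\hat\mu_{i,j}$ be the number and the mean of the samples of $(i,j)$ from \emph{all audits so far}. Define
\[
\dl(i,j),\ \du(i,j)\;=\;\hat\mu_{i,m_i}-\hat\mu_{i,j}\mp\Big(\sqrt{\Lambda/T_{i,m_i}}+\sqrt{\Lambda/T_{i,j}}\Big),
\]
with values $\mp\infty$ if $T_{i,j}=0$. All decisions in a step use the values at the start of that step. Player $i$ raises an alarm if
\begin{itemize}
\item[(A1)] $\dl(i,j)>0$ for some $(i,j)\in G$, or
\item[(A2)] $\du(i,j)\le5\delta$ for some $(i,j)\notin G$ with $j\ne m_i$.
\end{itemize}

The scheduled rounds are grouped into epochs $r=0,1,\dots$. With $u=2^r$, epoch $r$ has five parts.
\begin{itemize}
\item[(a)] \emph{Survey.} For each $k$, rotate $M_k$ for $\lfloor nu^2\min\{1,(Nu/k)^2\}\rfloor$ steps.
\item[(b)] \emph{Shared tests.} Test each $q\in F(u^3)$ exactly $nu^6$ times. Within each component, the members take turns to pay.
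\item[(c)] \emph{Announcements.} Player $i$ picks an arc $(i,j_i)$ minimizing $\du$ among its outgoing arcs that lie on cycles. It lets $\hat g_i$ be $-\du(i,j_i)$ clipped to $[0,1]$, with $\hat g_i=0$ if there is no such arc, and sets $\beta_i=\lfloor nu^3\hat g_i\rfloor$. The matching $m$ is then scheduled for a block of $N$ steps and a block of $nu^3$ steps. A player with $\beta_i\ge1$ abstains in one scheduled round of each block, at the positions that encode $j_i$ and $\beta_i$.
\item[(d)] \emph{Funded tests.} For each $i$ with $\beta_i\ge1$ in turn, rotate a cycle through $(i,j_i)$ for $nu^3$ steps, and then run $\beta_i$ tests of $i$ paid by $i$.
\item[(e)] \emph{Vote.} The matching $m$ is scheduled for one step. Player $i$ abstains in its scheduled round if some arc $(i,j)$ with $\du(i,j)\ge0$ belongs to the chain of a player who lies on a cycle. If nobody abstains, the vote \emph{succeeds}, and all later scheduled rounds of this audit play $m$.
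\end{itemize}
The schedule depends only on public information, and no proposal is rejected during an audit. Hence everyone sees each abstention, and the players stay synchronized. All computations take polynomial time.

By \eqref{eq:F}, part (b) runs at most $|C|nu^3$ tests in a component $C$. So each player pays for at most $nu^3$ of them, and for none if $u^3>N$. Parts (a), (b) and (d) take at most $2Nnu^3$, $2Nnu^3$ and $3Nnu^3$ steps. An epoch therefore has at most $10Nnu^3$ steps, and
\begin{equation}\label{eq:epochs}
\text{epochs $0,\dots,r$ together have at most $12Nn8^r$ steps.}
\end{equation}

\section{Theoretical Analysis}

We first define the gaps used in the statements and proofs.

\begin{definition}
Let $\Delta=\min\{\mu_{i,m^*_i}-\mu_{i,j}:\mu_{i,j}<\mu_{i,m_i^*}\}$, with $\Delta=1$ if the set is empty. Let $\Delta_0$ be the smallest gap between two of the best $\min\{N+1,K\}$ arms of a player. The \emph{margin} $\gamma(m)$ of a stable matching $m$ is the minimum of $\mu_{i,m_i}-\mu_{i,j}$ over pairs in which $j$ is unmatched or prefers $i$ to its partner, with $\gamma(m)=\infty$ if there is no such pair.
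\end{definition}

In a stable matching, every arm that a player prefers to its own is held by another player. So each player holds one of its best $N$ arms, and $\Delta_0\le\Delta\le\gamma(m^*)$.

\begin{theorem}[formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There is a universal constant $c$ such that, in every market and for every player $i$, ETA satisfies
\begin{equation}\label{eq:main}
Reg_i(T)\le c\left(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}+\frac{K\log K}{\Delta^2}+NK\right).
\end{equation}
Moreover, the expected number of rounds with $\bar A(t)\ne m^*$ is at most $\mathrm{poly}(N,K,1/\Delta_0)\log T$.
\end{theorem}

The four terms in \eqref{eq:main} pay for the audits, the screening rounds, Phase 2 and Phase 1. The idea behind the first term is as follows. Suppose the audited matching is stable but gives player $i$ a mean reward $g>0$ below that of $m^*$. Then some arc of $P_i$ has deficit at least $\Delta$, so about $\log T/\Delta^2$ tests of $i$ refute the plan. There is also a trade that earns $i$ a surplus of $g$. With a $1/N$ share of the schedule, player $i$ can therefore finance about $g/N$ tests per round. It waits about $N\log T/(g\Delta^2)$ rounds and loses $g$ in each, so $g$ cancels. The shared tests handle the case in which the trade is slow to find.

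The next theorem concerns unit-variance Gaussian rewards. It applies even to centralized algorithms that know the arms' rankings.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Let $2\le N\le K$ and $0<\Delta\le1/4$. If an algorithm has $\max_iReg_i(T)\le T^{o(1)}$ in every market, then in some market with gap $\Delta$ it has
$\liminf_{T\to\infty}\max_iReg_i(T)/\log T=\Omega(N/\Delta^2+K/\Delta)$.
\item[(ii)] For all large odd $N$ there are $K=\Theta(N^3)$ and $T=\Theta(N^9)$ such that every algorithm has, in some market,
\[
\max_iReg_i(T)\ge\Omega\Big(\frac N{\log N}\Big)\cdot\left(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}+NK\right).
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Draw all rewards in advance. For each pair, use one sequence for the audits and a separate sequence for Phase 2 of each attempt. Let $\cA_\ell$ be the event that attempt $\ell$, if run, has $|\tilde\mu_{i,j}-\mu_{i,j}|\le\delta_\ell/2$ for all pairs. These events are independent. Let $\cF$ be the event that, for some pair and some $k\le T$, the mean of the first $k$ audit samples differs from the true mean by more than $\sqrt{\Lambda/k}$. On $\neg\cF$ we always have $\dl\le d\le\du$. Also,
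\begin{equation}\label{eq:width}
\du(i,j)-\dl(i,j)\le4\sqrt{\Lambda/k}=\delta\sqrt{n/k}\qquad\text{whenever }T_{i,j},T_{i,m_i}\ge k.
\end{equation}
The warm-up provides $n$ samples of $(i,m_i)$, and each complete step provides at least one more.

Call the plan of an attempt, and its audit, \emph{valid} if
\begin{equation}\label{eq:valid}
d(i,j)\le8\delta\ \text{ for }(i,j)\in G,\qquad d(i,j)>4\delta\ \text{ for }(i,j)\notin G,\ j\ne m_i.
\end{equation}
By (P1), the matching of a valid plan is stable and has $\gamma(m)>4\delta$.

Fix a player $i$. For a valid audit in attempt $\ell$, let $g_\ell=\mu_{i,m^*_i}-\mu_{i,m_i}$, which is either $0$ or at least $\Delta$. Let $\tau_\ell$ be the number of complete steps, and let $z_\ell$ be the number of completed funded tests of $i$. Let $\cL$ be the set of attempts that have a valid audit with $g_\ell>0$. We drop the subscript $\ell$ when the attempt is clear. All implied constants are universal.

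\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_0$ be the first $\ell$ with $8\delta_\ell<\Delta$, so that $\delta_{\ell_0}\ge\Delta/16$. Let $I_\ell$ be the indicator that none of the events $\cA_{\ell'}$ with $\ell_0\le\ell'<\ell$ occurs. On $\neg\cF$, Lemma~\ref{lem:plan} shows that attempt $\ell$ starts only if $I_\ell=1$, and that its plan can be invalid only if $\cA_\ell$ fails. By Lemma~\ref{lem:prob} and independence,
\[
\E[I_\ell]\le w_\ell:=\min\{1,8^{\ell_0-\ell}\},\qquad \E[I_\ell\mathbf 1\{\neg\cA_\ell\}]\le w_\ell/(8K).
\]

Phase 1 and the event $\cF$ contribute at most $NK+T\,\PP(\cF)\le3NK$ to the regret. Phase 2 of attempt $\ell$ lasts $O(K\log K/\delta_\ell^2)$ rounds. On $\neg\cF$, an invalid audit lasts $O(K\Lambda/\delta_\ell^2)$ rounds by Lemma~\ref{lem:invalid}. By Lemma~\ref{lem:cost}, a valid audit has regret at most
\[
4g_\ell\tau_\ell+O(N\Lambda/\delta_\ell^2+K\Lambda/\delta_\ell+N\Lambda/\Delta).
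\]
Still on $\neg\cF$, Lemmas~\ref{lem:duration} and~\ref{lem:sum} give
\[
\sum_{\ell\in\cL}g_\ell\tau_\ell
\le\sum_{\ell:\,\delta_\ell\ge\Delta/8}O\Big(\frac{N\Lambda}{\delta_\ell\Delta}+\frac{N\Lambda\delta_\ell}{\Delta^2}\Big)+O\Big(N\sum_{\ell\in\cL}z_\ell\Big)
=O\Big(\frac{N\Lambda}{\Delta^2}\Big).
\]
Taking expectations, we obtain
\[
Reg_i(T)\le3NK+O\Big(\frac{N\Lambda}{\Delta^2}\Big)+\sum_{\ell\ge1}w_\ell\cdot O\Big(\frac{K\log K+N\Lambda}{\delta_\ell^2}+\frac{K\Lambda}{\delta_\ell}+\frac{N\Lambda}{\Delta}\Big).
\]
Since $\sum_\ell w_\ell/\delta_\ell^2=O(1/\Delta^2)$ and $\sum_\ell w_\ell\le\sum_\ell w_\ell/\delta_\ell=O(1/\Delta)$, this proves \eqref{eq:main}. The bound on the number of rounds follows from the same summation, using Lemma~\ref{lem:converge} for the valid audits.
\end{proof}

We now prove the lemmas. The first three deal with the guess and with invalid plans.

\begin{lemma}\label{lem:prob}
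$\PP(\cF)\le2NK/T^2$, and $\PP(\neg\cA_\ell)\le1/(8K)$ for every $\ell$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:subg} and a union bound give $\PP(\cF)\le 2NKTe^{-\Lambda/2}\le2NK/T^2$. A mean of $h$ samples errs by more than $\delta/4$ with probability at most $2e^{-h\delta^2/32}\le1/(8K^3)$. There are at most $K^2$ pairs. Clipping does not increase the error, and rounding adds at most $\delta/4$.
\end{proof}

\begin{lemma}\label{lem:plan}
On $\cA_\ell$, any plan computed in attempt $\ell$ is valid. If also $8\delta_\ell<\Delta$, the procedure returns a plan with $m=m^*$, and on $\neg\cF$ its audit has no alarm.
\end{lemma}
\begin{proof}
Estimated differences err by at most $\delta$. Hence $d\le7\delta$ on $G$ and $d>5\delta$ off $G$, which implies \eqref{eq:valid}.

Now let $8\delta<\Delta$. We show by induction that $m_p^*$ stays open to $p$ for every player $p$. While this holds, every arm $j$ claimed by $p$ satisfies $\mu_{p,j}\ge\mu_{p,m_p^*}-7\delta$, and hence $\mu_{p,j}\ge\mu_{p,m_p^*}$. By stability, $m^*$ matches $j$ either to $p$ or to a player whom $j$ prefers to $p$. So no arm closes to its partner in $m^*$, which completes the induction.

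At termination $m_p$ is open to $p$, so $p$ is its best claimant. The arms $m_p$ are therefore distinct. All claimed arms are used by $m^*$, so $m$ and $m^*$ use the same $N$ arms, and (P1) holds. Every pair with negative deficit is in $G$, so $m$ is stable. Every player weakly prefers $m$ to $m^*$, and thus $m=m^*$ and $G=\{(p,j):d(p,j)<0\}$.

Suppose the parent arcs contain a cycle, and rotate it. The players on it gain and nobody loses. A pair $(p,j)$ blocking the new matching must therefore lie in $G$. But $j$ is now held by its old partner $q$ or by the parent of $q$, and it does not prefer $p$ to either. So the new matching is stable, contradicting the optimality of $m^*$. This proves (P2).

Finally, $d<0$ on $G$ and $d>5\delta$ off $G$. On $\neg\cF$ this excludes (A1) and (A2).
\end{proof}

\begin{lemma}\label{lem:invalid}
In a screening round, a player $p$ proposes to an arm $j\ne m_p$ only if $T_{p,j}<n$. On $\neg\cF$, an invalid audit lasts $O(Kn)$ rounds.
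\end{lemma}
\begin{proof}
If $T_{p,j}\ge n$ and $\dl(p,j)\le4\delta$, then $\du(p,j)\le5\delta$ by \eqref{eq:width}. For a pair outside $G$ this triggers (A2) in the home round. The first claim follows.

Now consider a pair that violates \eqref{eq:valid}. If it is in $G$, then $\dl\ge d-\delta>0$ after the warm-up, and (A1) holds. Otherwise $\dl\le d\le4\delta$ throughout the audit. The pair is then sampled either $n$ times in the warm-up or once in every $K$ screening rounds. So (A2) holds after at most $Kn$ steps.
\end{proof}

The next lemma shows that a player who is held below a stable matching has both a profitable trade and a refutable arc on its own chain.

\begin{lemma}\label{lem:witness}
Let $(m,G)$ be a valid plan and let $m'$ be stable. Let $S$ be the set of players who strictly prefer $m'$ to $m$. For every $v\in S$:
\begin{enumerate}
\item[(i)] $(v,m'_v)$ is an arc of $G$, and it lies on a cycle whose players all belong to $S$;
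\item[(ii)] $P_v$ contains an arc with deficit at least $\gamma(m')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in S$ we have $d(v,m'_v)<0$, so $(v,m'_v)\in G$. By (P1), $m'_v=m_q$ for a player $q$ whom this arm prefers to $v$. The pair $(q,m_q)$ does not block $m'$, so $q\in S$. The map $v\mapsto q$ is injective, and hence is a permutation of $S$ without fixed points. This proves (i).

In particular, every member of $S$ has a parent, so the first player of $P_v$ is outside $S$. The chain therefore contains an arc $p\to q$ with $p\notin S$ and $q\in S$. By the previous paragraph, $m'$ gives $m_q$ to some $v'\in S$, and $v'\to q$ is an arc. Since $p$ is the parent of $q$ and $p\ne v'$, the arm $m_q$ prefers $p$ to $v'$. Using $p\notin S$, we get
\[
d(p,m_q)\ge\mu_{p,m'_p}-\mu_{p,m_q}\ge\gamma(m').\qedhere
\]
\end{proof}

An arc with positive deficit cannot be used often, even across different audits.

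\begin{lemma}\label{lem:alarm}
Assume $\neg\cF$, and let $d=\mu_{p,j'}-\mu_{p,j}>0$. Over all audits in which $m_p=j'$ and $(p,j)\in G$, at most $16\Lambda/d^2+1$ complete steps in total match $p$ to $j$.
\end{lemma}
\begin{proof}
Each such step samples both $(p,j)$ and $(p,j')$, and samples are retained. After more than $16\Lambda/d^2$ such steps, \eqref{eq:width} gives $\dl(p,j)>0$ at the start of every later step of these audits. Then (A1) holds.
\end{proof}

\begin{lemma}\label{lem:cost}
On $\neg\cF$, the regret of $i$ in a valid audit is at most
$4g\tau+O(N\Lambda/\delta^2+K\Lambda/\delta+N\Lambda/\Delta)$.
\end{lemma}
\begin{proof}
The warm-up and a possible incomplete last step cost at most $Nn+2$. The complete steps cost $3g\tau$ plus the sum of the \emph{losses} $\mu_{i,m_i}-\mu_{i,\bar A_i(t)}$. We divide the rounds with nonzero loss into five groups.

\emph{Screening.} Let $j$ be unmatched in $m$, so that $d=d(i,j)>4\delta$. Suppose $i$ proposes to $j$ when $T_{i,j}=k\ge1$. Then $k<n$ by Lemma~\ref{lem:invalid}, so $\delta\le4\sqrt{\Lambda/k}$. By \eqref{eq:width},
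\[
d\le4\delta+4\sqrt{\Lambda/k}\le20\sqrt{\Lambda/k}.
\]
The loss on $j$ is thus at most $d(400\Lambda/d^2+1)=O(\Lambda/\delta)$. The total over all arms is $O(K\Lambda/\delta)$.

\emph{Abstentions.} There are at most three in each epoch. A completed epoch $r$ has at least $8^r$ steps, so there are $O(\Lambda)$ epochs.

\emph{Extra arcs in shared tests.} These cost at most $\sum_{r:\,8^r\le N}n8^r\le2Nn$.

\emph{The turns of $i$ in part (d).} Each of the $nu^3$ rotations has loss $d(i,j_i)\le-\hat g_i$. Each of the $\beta_i\le nu^3\hat g_i$ tests gives $i$ one extra arc and one loop, and so has loss at most $1$. The rotations come first. Hence the total loss of the turn is nonpositive, even if the turn is cut short.

\emph{Other scheduled rounds.} In these rounds $i$ uses an arc of $G$, and it has fewer than $N$ outgoing arcs. By Lemma~\ref{lem:alarm}, an arc with $d\ge\Delta$ costs at most $17\Lambda/\Delta$ in total. An arc with $0<d<\Delta$ can exist only if $m_i\ne m_i^*$, and then $d<g$. Such arcs together cost at most $g\tau$. The remaining arcs have negative loss.
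\end{proof}

It remains to control $g\tau$, the cost of waiting at a stable matching that is not optimal.

\begin{lemma}\label{lem:duration}
Assume $\neg\cF$ and let $\ell\in\cL$. Then $\delta\ge\Delta/8$, no vote succeeds in this audit, and
\[
g\tau=O\Big(\frac{N\Lambda}{\delta\Delta}+\frac{N\Lambda\delta}{\Delta^2}+Nz\Big).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:witness} with $m'=m^*$. The arc $e=(i,m_i^*)$ has deficit $-g$ and lies on a cycle $Z$. The chain of every player of $Z$ contains an arc with deficit at least $\Delta$. Such an arc always has $\du>0$, so no vote succeeds, and \eqref{eq:valid} gives $\Delta\le8\delta$. Let $x\ge1$ be the power of $8$ with $8\delta/\Delta\le x<64\delta/\Delta$.

\emph{Case 1: $e$ has rank greater than $Nx$.} By \eqref{eq:F}, some player $q$ of $Z$ is in $F(x)$. The epoch with $u^3=x$ schedules $nx^2\ge1024\Lambda/\Delta^2$ tests of $q$, and each uses every arc of $P_q$. By Lemma~\ref{lem:alarm} this epoch cannot be completed. Hence \eqref{eq:epochs} gives
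\[
g\tau\le\tau\le12Nnx=O\big(N\Lambda/(\delta\Delta)\big).
\]

\emph{Case 2: $e$ has rank at most $Nx$.} If no epoch is completed, then $\tau\le12Nn$ and the last display still holds. Otherwise let $u$ belong to the last completed epoch. By \eqref{eq:epochs}, $\tau\le96Nnu^3$. If $u<16\delta/\sqrt{g\Delta}$, then, since $g\ge\Delta$,
\[
g\tau=O\Big(\frac{N\Lambda\delta}{g^{1/2}\Delta^{3/2}}\Big)=O\Big(\frac{N\Lambda\delta}{\Delta^2}\Big).
\]
Suppose instead that $u\ge16\delta/\sqrt{g\Delta}$. Then both $u^2$ and $u^4/x^2$ are at least $16\delta^2/g^2$. The number of steps of that epoch's survey that use $e$ is at least
\[
\big\lfloor n\min\{u^2,u^4/x^2\}\big\rfloor\ge\lfloor256\Lambda/g^2\rfloor\ge64\Lambda/g^2.
\]
By \eqref{eq:width}, $\du(e)\le-g/2$ from then on, so $\hat g_i\ge g/2$ in that epoch. The epoch was completed, so $z\ge\lfloor nu^3g/2\rfloor$. Therefore $g\tau\le192N(z+1)$.
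\end{proof}

Lemmas~\ref{lem:witness} and~\ref{lem:alarm} give $z_\ell=O(\Lambda/\Delta^2)$ for each $\ell\in\cL$. Summing this directly would lose a factor $\log(1/\Delta)$. We avoid the loss by showing that a chain which is hard to refute reappears unchanged in later attempts.

\begin{lemma}\label{lem:sum}
On $\neg\cF$, $\sum_{\ell\in\cL}z_\ell=O(\Lambda/\Delta^2)$.
\end{lemma}
\begin{proof}
For $\ell\in\cL$, let $D_\ell$ be the largest deficit on the chain of $i$. By Lemma~\ref{lem:witness}, $D_\ell\ge\Delta$. Let $\ell<\ell'$ be in $\cL$, with plans $(m,G)$ and $(m',G')$ and deficits $d$ and $d'$, and suppose that $D_\ell\le4\delta_{\ell'}$. We claim that $i$ has the same chain in both plans, and that $m$ and $m'$ agree on its players. Below, $P_i$ and $P_q$ denote chains in $(m,G)$.

First, no player strictly prefers $m$ to $m'$. Otherwise Lemma~\ref{lem:witness}, applied to the plan $(m',G')$ and the stable matching $m$, would give an arc of $G'$ with deficit at least $\gamma(m)>4\delta_\ell\ge8\delta_{\ell'}$. This contradicts \eqref{eq:valid}.

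Second, no player $q$ on $P_i$ strictly prefers $m'$ to $m$. Otherwise $P_q$, which is an initial part of $P_i$, would contain an arc with deficit at least $\gamma(m')>4\delta_{\ell'}\ge D_\ell$. Hence $m'_q=m_q$ for every $q$ on $P_i$.

Third, fix $q$ on $P_i$. If $(p,m_q)\in G'$, then $p\ne q$, and the first step gives
\[
d(p,m_q)\le d'(p,m_q)\le8\delta_{\ell'}\le4\delta_\ell.
\]
So $(p,m_q)\in G$, and $q$ gains no incoming arc. If $q$ has a parent $p$ in $G$, then $p$ is on $P_i$. Thus $d'(p,m_q)=d(p,m_q)\le4\delta_{\ell'}$, and this arc is also in $G'$. So $q$ has the same parent in both plans, or has none in both. The claim follows.

Now divide $\cL$ into blocks. A block starts at the smallest $\ell\in\cL$ not yet assigned, and also contains all later $\ell'\in\cL$ with $4\delta_{\ell'}\ge D_\ell$. By the claim, all tests of $i$ in this block use one fixed arc of deficit $D_\ell$, whose tail keeps the same arm in every plan of the block. By Lemma~\ref{lem:alarm}, the block contributes at most $17\Lambda/D_\ell^2$ to the sum.

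For the last block this is at most $17\Lambda/\Delta^2$. For any other block, $D_\ell>4\delta_{\ell''}$, where $\ell''$ starts the next block. These indices $\ell''$ are distinct and satisfy $\delta_{\ell''}\ge\Delta/8$. The remaining contributions are therefore bounded by a geometric series with sum $O(\Lambda/\Delta^2)$.
\end{proof}

The last lemma gives the convergence statement.

\begin{lemma}\label{lem:converge}
On $\neg\cF$, a valid audit has $O\big((NK+N^4+N/\Delta_0^3)\,n\big)$ rounds with $\bar A(t)\ne m^*$.
\end{lemma}
\begin{proof}
Since $m$ is stable, every deficit satisfies $|d|\ge\Delta_0$. Consider the first epoch with $u\ge\max\{N,4/\Delta_0\}$, and suppose the audit reaches its vote. Once an arc has been used in $nu^2$ steps, its interval has width at most $\delta/u\le\Delta_0/8$. At any later step without an alarm it then has $d\le-\Delta_0$ and $\du\le-\Delta_0/2$.

All ranks are at most $N^2\le Nu$, so the survey uses every arc on a cycle at least $nu^2$ times. Every player $q$ on a cycle thus has $\hat g_q\ge\Delta_0/2$ and is tested at least $nu^2$ times in part (d). All arcs of its chain then have $\du<0$, and the vote succeeds.

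So within $12Nnu^3$ steps the audit ends or a vote succeeds. In the second case $m=m^*$, by Lemma~\ref{lem:duration} applied to every player. Afterwards the realized matching differs from $m^*$ in at most one home round and, by Lemma~\ref{lem:invalid}, in at most $NKn$ screening rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (i)]
This is the argument of \citet{lai85} and \citet{sank21}, included for completeness. All arms rank $p_1\succ\dots\succ p_N$. For $i<N$, let $\mu_{i,i}=1/2$, and let the other means of $p_i$ be distinct points of $[1/2-2\Delta,1/2-\Delta]$ that include the right endpoint. Let $\mu_{N,N}=1$, and let the other means of $p_N$ be distinct and at most $1/2$. Every player's optimal stable arm is its favourite, and the gap is $\Delta$.

For $i<N$ and $j>i$, raising $\mu_{i,j}$ to $1/2+\Delta$ makes $a_j$ both the favourite and the stable arm of $p_i$. Let $E$ be the event that $p_i$ is matched to $a_j$ in more than $T/2$ rounds. By Markov's inequality, $E$ has probability at most $T^{-1+o(1)}$ in the original market, and so does its complement in the modified one. By Lemma~\ref{lem:kl}, the pair is matched $\Omega(\log T/\Delta^2)$ times in expectation in the original market.

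Taking $i=1$ and summing over $j$ gives $Reg_1(T)=\Omega(K\log T/\Delta)$. Player $p_N$ loses at least $1/2$ whenever another player holds $a_N$. Taking $j=N$ and summing over $i$ therefore gives $Reg_N(T)=\Omega(N\log T/\Delta^2)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $k$ be large, and set
\[
N=2k+5,\qquad K=N+2k^3,\qquad\theta=k^{-3},\qquad\eps=k^{-7/2},\qquad T=\lfloor k^9/1000\rfloor.
\]
The players are $u_0,\dots,u_{k+1}$, $v_0,\dots,v_{k+1}$ and $w$. They \emph{own} the arms $c_0,\dots,c_{k+1}$, $b_0,\dots,b_{k+1}$ and $e$, respectively. The other arms are $x_s$ and $y_s$ for $1\le s\le k^3$. Each owned arm ranks its owner first. For $0\le j\le k$, arm $c_j$ ranks $u_{j+1}$ second, and arm $b_j$ continues with $u_1,\dots,u_k,v_{j+1}$. The rankings are otherwise arbitrary.

Call $u_{k+1},v_{k+1},w$ the \emph{end players}, and call $u_i,v_i$ with $1\le i\le k$ the \emph{middle players}. In the base market $\nu_0$, each player's means are distinct and are chosen as follows.
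\begin{itemize}
\item End players value their own arm at $1/4$. All other players value their own arm at $1/2$.
\item Player $u_0$ values each $x_s$, and $v_0$ values each $y_s$, in $[1/2-2\theta,1/2-\theta]$.
\item For $1\le i\le k$, player $u_i$ values $c_{i-1}$, and $v_i$ values $b_{i-1}$, at $1/2+2\eps$. Player $u_i$ also values $b_1,\dots,b_k$ in $(1/2,1/2+\eps]$.
\item Player $u_{k+1}$ values $c_k$, and $v_{k+1}$ values $b_k$, at $1/2$. Player $w$ values $c_i$ at $1/2-i\eps$ for $0\le i<k$.
\item All other means are at most $1/8$.
\end{itemize}
By induction along $v_0,\dots,v_{k+1},u_0,\dots,u_{k+1},w$, every player receives its own arm in any stable matching. So $\nu_0$ has $\Delta\ge\theta$.

The market $\nu_s$ raises the means of $(u_0,x_s)$ and $(v_0,y_s)$ to $1/2+\theta$. In it the Gale--Shapley algorithm gives $e$ to $w$ and gives every other player its favourite arm. For $1\le i,j\le k$, the market $\nu_{s,i,j}$ also raises the mean of $(u_i,b_j)$ to $1/2+3\eps$. Compared with $\nu_s$, player $u_i$ moves to $b_j$, players $v_{j+1},\dots,v_{k+1}$ return to their own arms, and $w$ receives $c_{i-1}$. Both markets have $\Delta\ge\eps$.

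The last factor in the statement is $O(k^7\log k)$ for $\nu_0$ and $O(k^8\log k)$ for the other markets. If some player has regret above $T/(1000k)$ in $\nu_0$, we are done. Assume otherwise. It then suffices to find a player with regret at least $T/20$ in one of the other markets.

Call a player \emph{poor} in a round if its mean reward in that round is at most $1/4$. This depends on the realized matching in the same way in all our markets. Let $B$ count the pairs of a round and a middle player who is poor in it. In $\nu_0$ the regrets of the middle players sum to at least $\E_0[B]/4-4k\eps T$. Hence $\E_0[B]\le T/100$ for large $k$.

The players $v_1,\dots,v_k$ avoid being poor only on the $k+1$ arms $b_0,\dots,b_k$. If a round gives $f$ of these arms to $u$-players, then at least $f-1$ middle players are poor. The pairs $(u_i,b_j)$ with $1\le i,j\le k$ are therefore matched at most $T+B$ times in total. Choose $(i,j)$ whose expected count in $\nu_0$ is at most $2T/k^2$. Also choose $s$ such that $(u_0,x_s)$ and $(v_0,y_s)$ together have expected count at most $2T/k^3$. By Lemma~\ref{lem:kl}, the divergence from $\nu_0$ to either $\nu_s$ or $\nu_{s,i,j}$ is at most
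\[
\frac{2T}{k^3}\cdot\frac{9\theta^2}2+\frac{2T}{k^2}\cdot\frac{9\eps^2}2\le0.018.
\]
Both total variation distances are thus less than $0.1$.

The $2k+3$ middle and end players avoid being poor only on the $2k+2$ arms $b_0,\dots,b_k,c_0,\dots,c_k$. So one of them is poor in every round. Since $\E_0[B]\le T/100$, some end player is poor in at least $0.33T$ expected rounds in $\nu_0$. It is then poor in at least $0.23T$ expected rounds in both modified markets. Choose $\nu_{s,i,j}$ if this player is $w$, and $\nu_s$ otherwise. In that market its optimal stable reward is at least $1/2-k\eps$, and none of its means exceeds $1/2$. Its regret is at least $0.23T/4-k\eps T\ge T/20$.
\end{proof}

\section{Conclusion}

We have shown that player-optimal stable regret in general decentralized markets can be bounded in terms of the gap below the stable arm, without knowing that gap. The optimal coefficient of $\log T$ is $\Theta(N/\Delta^2+K/\Delta)$. Near-ties above the stable arm delay the identification of $m^*$, but they need not increase the regret.

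Two questions remain. The first is the best horizon-free term: Theorem~\ref{thm:lower} shows that $K\log K/\Delta^2$ cannot simply be deleted, but it may be reducible. The second concerns the model. ETA uses publicly observed matchings and relies on players following the protocol, including during unstable trades. We do not know whether the same dependence on $\Delta$ is possible with private feedback or with strategic players.

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:cover}
For every integer $x\ge1$ there is a set $F(x)$ satisfying \eqref{eq:F}. This set and the families $M_k$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Every cycle lies within one component, so the greedy choice of $M_k$ is optimal in each component separately. Fix a component $C$, and let $c_k$ be the number of its arcs of rank $k$. The sequence $c_k$ is nonincreasing and has sum at most $|C|^2$. Hence $c_{Nx+1}\le|C|^2/(Nx)\le|C|/x$.

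Form a bipartite graph on two copies of $C$. It has an edge $(p,q)$ for each arc $p\to q$ inside $C$, and an edge $(q,q)$ for each $q\in C$. Give weight $1$ to the arcs of rank greater than $Nx$ and weight $0$ to all other edges. Perfect matchings correspond to families of disjoint cycles, so their maximum weight is $c_{Nx+1}$.

By the duality theorem for the assignment problem \citep{eger31}, there are integers $y_p,y'_q$ such that $y_p+y'_q$ is at least the weight of every edge $(p,q)$, and $\sum_{q\in C}(y_q+y'_q)=c_{Nx+1}$. The edges $(q,q)$ give $y_q+y'_q\ge0$. Define $F(x)\cap C=\{q:y_q+y'_q\ge1\}$, a set of size at most $c_{Nx+1}$. If a cycle contains an arc of weight $1$, summing the inequalities along it gives $\sum(y_q+y'_q)\ge1$ over its players. So the cycle meets $F(x)$. Each $M_k$ and each $F(x)$ is found by solving assignment problems.
\end{proof}

\begin{lemma}[{\citealp[Corollary 5.5]{ls20}}]\label{lem:subg}
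The average of $k$ independent $1$-subgaussian variables with mean $\mu$ differs from $\mu$ by at least $\eta$ with probability at most $2e^{-k\eta^2/2}$.
\end{lemma}

The last lemma collects the chain rule for relative entropy and the inequalities of Pinsker and Bretagnolle--Huber; see \citet[Chapters 14 and 15]{ls20}.

\begin{lemma}\label{lem:kl}
Consider two markets with the same arm rankings and with unit-variance Gaussian rewards of means $\mu$ and $\mu'$. Let $\PP$ and $\PP'$ be the laws of the history under a fixed algorithm, and let $n_{i,j}$ count the rounds that match $i$ to $j$. Then
\[
D:=\mathrm{KL}(\PP\,\|\,\PP')=\tfrac12\sum_{i,j}\E[n_{i,j}](\mu_{i,j}-\mu'_{i,j})^2.
\]
Every event $E$ satisfies $|\PP(E)-\PP'(E)|\le\sqrt{D/2}$ and $\PP(E)+\PP'(\neg E)\ge e^{-D}/2$. In particular, if the markets differ only in the pair $(i,j)$, by at most $\eta$, and $\PP(E)+\PP'(\neg E)\le T^{-1+o(1)}$, then $\E[n_{i,j}]\ge(2-o(1))\log T/\eta^2$.
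\end{lemma}

\end{document}
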